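# The Minimax Regret of Batched Bandits for Every Sequence of Batch Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In many experiments outcomes are collected in batches, and the batch sizes are set by the calendar. Existing analyses of batched bandits mostly concern a few designed schedules, and leave logarithmic gaps even for those. We determine the minimax regret of Gaussian bandits, up to universal constants, for every number of arms $K$ and every known sequence of batch sizes. The answer is given by a one-line recursion. We draw three consequences. With $M$ batches and a long enough horizon $T$, the minimax regret is of order $(K\log K)^{1-\alpha}T^{\alpha}$, where $\alpha=1/(2-2^{1-M})$, whether or not the batch sizes are chosen adaptively. Regret $O(\sqrt{KT})$ is attainable with $O(\log\log T)$ batches. Finally, a feedback delay of $d$ rounds costs an additive term that can be as large as $d\log^*K$.

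## 1. Introduction

Consider a web site that compares $K$ page designs. Each visitor can be shown any design, but the logs are processed overnight, so all of a day's choices must be made before any of its outcomes are seen. Traffic is predictable and uneven: a busy day may be followed by three quiet ones and then by a far busier one. We would like to know how much regret such a calendar forces on the site.

The total traffic before a busy day does not answer this question. If all of it arrived in one batch, finding an arm that is better than the others by $\varepsilon$ takes about $K\log K/\varepsilon^2$ observations. If it arrived one visitor at a time, $K/\varepsilon^2$ suffice. Even a very quiet day can matter, because it can be spent on the few arms that looked best the day before. A further difficulty is that a calendar can contain many busy days, each critical for a different value of $\varepsilon$. An optimal policy can pay the worst-case price of one such day, but not of all of them.

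Our contributions are: i. a quantity $\Phi$, computed from $K$ and the batch sizes, that equals the minimax regret up to universal constants; ii. an algorithm that attains it; iii. a lower bound that also covers adaptively chosen batch sizes; iv. explicit rates for a limited number of batches, for equal batches, and for delayed feedback. Table 1 shows where each result is proved.

| Section | Result | Proof |
|---|---|---|
| 3.1 | Theorem 2: the minimax regret is of order $\Phi$ | Theorems 3 and 4 |
| 3.2 | Theorem 3: lower bound | Appendix A |
| 3.3 | Theorem 4: regret bound for Algorithm 1 | Appendices B, C, D |
| 3.4 | Corollaries 5, 6, 7: explicit rates | Appendix E |

*Table 1: Results and proofs.*

## 2. Related Work

Without batches the minimax regret is of order $\sqrt{KT}$ (Audibert and Bubeck, 2009). Cesa-Bianchi et al. (2013) showed that about $\log\log T$ updates give nearly this rate. Perchet et al. (2016) studied two arms and $M$ batches, and found the rate $T^{\alpha}$ up to a logarithmic factor. Gao et al. (2019), who allow gaps as large as $\sqrt K$, extended this to $K$ arms up to factors polylogarithmic in $K$ and $T$. Their lower bound for adaptive batch sizes loses a further factor $M^2$. These last two papers are the closest to ours; see also Esfandiari et al. (2021). We know of no earlier characterization up to constants for arbitrary $K$ and arbitrary batch sizes.

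Iterated logarithms are known to govern best-arm identification with few rounds of adaptivity (Agarwal et al., 2017; Jin et al., 2019). There the learner chooses the round sizes and pays no regret. We use the aggressive elimination step of Agarwal et al., which builds on median elimination (Even-Dar et al., 2006).

Several other ingredients have precedents. Sampling an apparently bad arm less often, without discarding it, appears in Abe and Long (1999) and Gupta et al. (2019). Random subsets of geometrically growing size are used by Katz-Samuels and Jamieson (2020). Tracà et al. (2020) bound regret as a known volume times a per-period error, and let that volume set the size of a pool of leading arms. In their model each period yields a single observation. Our proof of Corollary 5 uses the device of Gao et al. of looking at the first batch that passes a reference schedule.

Joulani et al. (2013) and Lancewicki et al. (2021) showed that delays in stochastic bandits cost an additive term. Corollary 7 determines the minimax regret for a fixed delay. The lock-up problem of Komiyama et al. (2013) differs from ours in that one arm must be used for a whole period.

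## 3. Regret bounds for a given sequence of batch sizes

This section states the problem, the lower bound, the algorithm, and the resulting rates.

### 3.1 Problem setup

There are $K\ge2$ arms. Arm $i$ gives independent $\mathcal N(\mu_i,1)$ rewards, with $\mu_i\in[0,1]$. Let $\mu_*=\max_i\mu_i$ and $\Delta_i=\mu_*-\mu_i$. A *grid* is a known sequence of integers $0=t_0<t_1<\dots<t_M=T$. Batch $j$ consists of the $n_j=t_j-t_{j-1}$ rounds in $(t_{j-1},t_j]$. The player chooses the arms $A_t$ for all rounds of a batch using the rewards of earlier batches and internal randomness. The regret and the minimax regret are

$$R_T=\sum_{t=1}^T\Delta_{A_t},\qquad R^*=\inf_{\text{policies}}\ \sup_{\mu}\ \mathbb E[R_T].$$

We write $\lesssim$ and $\asymp$ for inequality and equality up to universal constants, and set $\ell=\max\{1,\ln K\}$. For $\varepsilon>0$, define

$$s_0(\varepsilon)=0,\qquad s_j(\varepsilon)=s_{j-1}(\varepsilon)+\frac{n_j\varepsilon^2}{K}\,e^{s_{j-1}(\varepsilon)}. \tag{1}$$

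Let $\tau(\varepsilon)$ be the first $t_j$ with $s_j(\varepsilon)\ge\ell$, or $T$ if there is none. Put

$$\Phi=\sup_{0<\varepsilon\le1}\ \varepsilon\,\tau(\varepsilon).$$

Intuitively, $s$ is the information collected on each arm still in contention, when we look for an advantage of size $\varepsilon$. Information $s$ lets us keep a fraction $e^{-s}$ of the arms, which makes the next batch $e^s$ times more informative about each of them. At time $\tau(\varepsilon)$ one arm is left.

**Lemma 1.**

*(a) $s_j(\varepsilon)\ge t_j\varepsilon^2/K$, and $s_j(\lambda\varepsilon)\ge\lambda^2s_j(\varepsilon)$ for $\lambda\ge1$. In particular, $\tau$ is nonincreasing.*

*(b) If $s_{j-1}(\varepsilon)\le1$, then $s_j(\varepsilon)\le e\,t_j\varepsilon^2/K$. Hence $s_j(\varepsilon)<1$ whenever $t_j<K/(e\varepsilon^2)$.*

*(c) $\Phi\gtrsim\min\{T,\sqrt{KT}\}$.*

Parts (a) and (b) follow from (1) by induction. For (c), take $\varepsilon^2=\min\{1,K/(3T)\}$, for which (b) gives $\tau(\varepsilon)=T$.

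**Theorem 2 (Minimax regret).** *For every $K\ge2$ and every grid, $R^*\asymp\Phi$.*

### 3.2 The lower bound

The lower bound also holds when each batch size is chosen from earlier data. In that case $\tau(\varepsilon)$ is random. Let $\mathbb P_0$ be the law of the game when all means are zero.

**Theorem 3 (Lower bound).** *For every policy, with a fixed or adaptive grid, every $\varepsilon\in(0,1]$ and every $t>0$,*

$$\sup_\mu\mathbb E[R_T]\ \gtrsim\ \varepsilon\,t\ \mathbb P_0\big(\tau(\varepsilon)\ge t\big)^3 .$$

For a fixed grid, taking $t=\tau(\varepsilon)$ gives $R^*\gtrsim\Phi$.

### 3.3 The soft tournament algorithm

The algorithm runs an elimination tournament for each accuracy $\varepsilon_m=2^{-m}$, and otherwise plays the latest winner. It uses three universal constants, chosen in this order: a small $\gamma>0$, a large integer $m_0$, and a large $C_1\ge1$.

**The timetable.** A *scale* is an integer $m\ge m_0$ with $\tau(\varepsilon_m)<T$. It is *finished* from time $\tau(\varepsilon_m)$ on. Exploration is organized in *surveys*. Each survey has a window of consecutive batches and a base size $\beta$, both determined by the grid. Write $t^-$ for the last grid point that is at most $t/2$.

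*Full surveys.* Let $b_1$ be the first grid point at least $K/(e\varepsilon_{m_0}^2)$. Let $b_{k+1}$ be the first grid point at least $2b_k$. If no such point exists, the value is $\infty$. For finite $b_k$, full survey $k$ has window $(b_k^-,b_k]$ and base size $\gamma b_k/K$. For $k\ge2$ its *predecessor* is full survey $k-1$.

*Stages of scale $m$.* Write $s_j=s_j(\varepsilon_m)$, and let $j_1$ be the first $j$ with $s_j\ge1$. Given $j_\rho$, put $u_\rho=\min\{s_{j_\rho},\ell\}$. If $u_\rho\ge\ell/16$, stage $\rho$ is the last. Otherwise let $j_{\rho+1}$ be the first $j$ with $s_j\ge2u_\rho$.

Stage 1 is full survey $k(m)$, where $k(m)$ is the last $k$ with $b_k\le t_{j_1}$. Several scales may share it. Stage $\rho\ge2$ is a separate survey. Its predecessor is stage $\rho-1$, and it has

$$\text{window }\big(\max\{t_{j_{\rho-1}},t_{j_\rho}^-\},\ t_{j_\rho}\big],\qquad \beta=\gamma\,4^\rho u_\rho/\varepsilon_m^2 .$$

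All stages of scale $m$ end by time $\tau(\varepsilon_m)$.

> **Algorithm 1: soft tournament algorithm**
>
> **Initialization.** Draw a uniform permutation $\pi$ of $\{1,\dots,K\}$. Let $a_i\le1$ be the smallest integer power of two that is at least $(\pi_i/K)^{1/4}$.
>
> **At the start of each survey's window** (bars denote quantities of the predecessor):
>
> 1. *Participants.* In a full survey, all arms participate. In stage $\rho+1$, divide the participants of stage $\rho$ into *classes* by the value of $(a_i,\bar V_i)$. From each class, say of size $n$, keep the $\lceil ne^{-8u_\rho}\rceil$ arms with the largest $\bar X_i$.
> 2. *Handicaps.* If no scale is finished, set $\delta=1$ and $V_i=1$. Otherwise let $m'$ be the largest finished scale, and set $\delta=\varepsilon_{m'}$ and $L=L_{m'}$. Let $V_i$ be the smallest power of two that is at least
> $$\max\big\{\bar V_i^{3/4},\ \min\{1,L-\bar X_i'\}/\delta\big\}.$$
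> 3. *Sampling.* During the window, pull each participant in two blocks of $\lceil\beta a_i^{-2}V_i^{-3/2}\rceil$ rounds each. Call the block averages $X_i$ and $X_i'$.
>
> **After the last stage of scale $m$.** For its participants put $w_i=C_1\varepsilon_ma_iV_i$. Let $L_m=\max_i(X_i-2w_i)$, and let the *champion* $I_m$ attain the maximum.
>
> **In every round not used by a survey,** play the champion of the largest finished scale, or arm 1 if there is none.

Appendix B shows that the surveys fit into the batches, and that no scale is finished when the first full survey starts.

The handicaps reduce the sampling of arms that look bad. A good arm that was unlucky is still sampled and can recover, so no confidence level has to grow with $T$. The random weights $a_i$ give a few arms more precise estimates and smaller penalties $w_i$. When many arms are nearly optimal, one of them is likely to have a small weight, and the champion is then more accurate than its scale requires. This is why a single instance cannot be hard at many scales.

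**Theorem 4 (Regret bound for Algorithm 1).** *For every grid and every $\mu$, Algorithm 1 satisfies $\mathbb E[R_T]\lesssim\Phi$.*

The proof bounds separately the regret of the champions, of the full surveys, and of the later stages.

### 3.4 Regret bounds for simple scenarios

For two arms, Lemma 1 turns Theorem 2 into $R^*\asymp\max_j t_j/\sqrt{1+t_{j-1}}$. The next two results concern a player who may choose the grid.

**Corollary 5 ($M$ batches).** *Let $T\ge K\ell^{2^M}$ and $\alpha=1/(2-2^{1-M})$. With at most $M$ batches, the minimax regret is*

$$\asymp\ (K\ell)^{1-\alpha}\,T^{\alpha},$$

*both when the grid is chosen in advance and when it is chosen adaptively.*

The constants do not depend on $M$. For two arms the condition is just $T\ge2$.

**Corollary 6 (The sequential rate).** *For $T\ge K$ there is a grid with $R^*\lesssim\sqrt{KT}$ and at most $\log_2\log_2T+O(\log^*K\cdot\ln\ln(4\ell))$ batches.*

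Here $\log^*K$ is the number of logarithms needed to bring $K$ to at most 1. The number of batches is at most $(1+o(1))\log_2\log_2T$ as $T\to\infty$, uniformly in $K\le T$.

**Corollary 7 (Equal batches and delays).** *Let $t_j=\min\{jd,T\}$, and let*

$$H=1+\min\big\{r\ge0:\ \exp^{(r)}(\max\{1,d/K\})\ge\ell\big\},$$

*where $\exp^{(r)}$ is the $r$-fold iterate. Then*

$$R^*\asymp\min\{T,\ \sqrt{KT}+dH\}.$$

*The same formula holds without batches if the reward of round $t$ can be used only from round $t+d+1$ on.*

For $d\ge K\ell$ we have $H=1$, while for $d=K$ we have $H\asymp\log^*K$.

### 3.5 Discussion on the scope of the results

With $d=1$, Corollary 7 reduces to the usual rate $\min\{T,\sqrt{KT}\}$. Our proofs are for unit-variance Gaussian rewards, and the algorithm needs the grid in advance. We show that adaptive grids give no advantage only in the range of Corollary 5. The constants are large, and we make no claim about empirical performance.

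## 4. Conclusions

The cost of a batch schedule is determined by how quickly it lets the player narrow the field of arms at each accuracy. Recursion (1) measures that speed, and only the worst accuracy has to be paid for. It would be interesting to know whether the same regret is attainable when batch sizes are revealed one at a time.

## Appendix A. Proof of the lower bound

Let $p=\mathbb P_0(\tau(\varepsilon)\ge t)$, and assume $p>0$. Set

$$\theta=(p/32)^2,\qquad B=(72/p)^2,\qquad \Delta=\varepsilon\sqrt{\theta/(2B)}\asymp p^2\varepsilon .$$

Under $\mathbb P_i$, arm $i$ has mean $\Delta$ and the others have mean zero. Write $s_j=s_j(\varepsilon)$. Stopping times refer to the start of a batch, after its size and arms have been chosen.

**First step: few arms are sampled heavily.** Batch $j$ has *level* $r=\lfloor s_{j-1}\rfloor$, and is *crossing* if $s_j\ge r+1$. Arm $i$ is *heavy* at batch $j$ in either of two cases:

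- The batch is crossing and gives $i$ more than $B(s_j-s_{j-1})/\varepsilon^2$ pulls.
- The batch is not crossing, and the batches of level $r$ up to and including $j$ give $i$ more than $B/\varepsilon^2$ pulls.

By (1), the non-crossing batches of level $r$ have total size at most $Ke^{-r}/\varepsilon^2$. There is at most one crossing batch of level $r$, and its size is at most $Ke^{-r}(s_j-s_{j-1})/\varepsilon^2$. So at most $2Ke^{-r}/B$ arms are heavy at level $r$.

If an arm has not been heavy before a batch of level $r$, it has been pulled at most $2B(r+1)/\varepsilon^2$ times before that batch.

**Second step: stopped likelihood ratios.** Fix a round $t'\le\lceil t\rceil$. Let $j^*$ be the first batch with $t_j\ge t'$ or $s_j\ge\ell$. Let $J_i$ be the first batch at which $i$ is heavy. Let $N_i$ and $S_i$ be the number and the sum of the rewards of arm $i$ before batch $\min\{J_i,j^*\}$. The likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ at that time is

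$$\Lambda_i=\exp(\Delta S_i-N_i\Delta^2/2).$$

By optional stopping, $\mathbb E_0\Lambda_i=1$ and $\mathbb E_0[\Lambda_i^2e^{-N_i\Delta^2}]=1$. Within a batch, different arms have conditionally independent rewards, so $\mathbb E_0[\Lambda_i\Lambda_{i'}]=1$ for $i\ne i'$.

The first step gives $N_i\Delta^2\le\theta(\ell+1)$. Since $e^{\ell+1}\le4K$,

$$\mathbb E_0(\Lambda_i-1)^2\le(4K)^\theta-1\le4K\theta .$$

Therefore both $|K^{-1}\sum_i\Lambda_i-1|$ and $K^{-1}\max_i|\Lambda_i-1|$ have expectation at most $2\sqrt\theta$. Splitting by the level of $J_i$ and using the Cauchy–Schwarz inequality, we also get

$$\frac1K\sum_i\mathbb E_0[\Lambda_i;\,J_i<j^*]\le\sum_{r\ge0}e^{\theta(r+1)/2}\sqrt{2e^{-r}/B}\le\frac9{\sqrt B}.$$

**Third step: the probability of a mistake.** The event $E=\{t_{j^*}\ge t'\}=\{\tau(\varepsilon)\ge t'\}$ has $\mathbb P_0$-probability at least $p$. On $E$, round $t'$ lies in batch $j^*$. Hence

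$$
\begin{aligned}
\frac1K\sum_i\mathbb P_i(A_{t'}\ne i)
&\ge\frac1K\sum_i\mathbb E_0[\Lambda_i;\,E,\ J_i\ge j^*,\ A_{t'}\ne i]\\
&\ge\frac1K\,\mathbb E_0\Big[\sum_i\Lambda_i-\max_i\Lambda_i;\,E\Big]-\frac9{\sqrt B}\\
&\ge p\Big(1-\frac1K\Big)-4\sqrt\theta-\frac9{\sqrt B}\ \ge\ \frac p4 .
\end{aligned}
$$

Summing over $t'$, some $\mathbb P_i$ has expected regret at least $\Delta tp/4\asymp p^3\varepsilon t$. ∎

## Appendix B. Properties of the timetable

**Lemma 8.** *Consider a survey whose window ends at time $t$.*

*(a) $\delta\lesssim\Phi/t$.*

*(b) If it has a predecessor, then $\bar\beta^{-1/2}\lesssim\delta\le\bar\delta$.*

*(c) If it is stage $\rho$ of scale $m$, then $u_\rho\ge2^{\rho-1}$, $\beta\gtrsim4^\rho u_\rho/\varepsilon_m^2$, and $\delta>\varepsilon_m$. If $\rho\ge2$, then also $\delta\lesssim\sqrt\ell\,\varepsilon_m$.*

*Moreover, disjoint sets of rounds can be reserved in advance for all surveys, each within its window.*

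**First step: part (a).** Let $\varepsilon'=\delta/2$ if some scale is finished at the start of the window, and $\varepsilon'=\varepsilon_{m_0}$ otherwise. Then $\tau(\varepsilon')$ is a grid point later than the start, hence later than $t^-$. So $\tau(\varepsilon')>t/2$, and $\varepsilon'<2\Phi/t$.

**Second step: part (c).** By construction $u_1\ge1$ and $u_{\rho+1}\ge2u_\rho$. Lemma 1(b) gives $t_{j_1}\ge Ku_1/(e\varepsilon_m^2)$. Thus $k(m)$ exists and

$$b_{k(m)}>t_{j_1}/2\ge Ku_1/(2e\varepsilon_m^2). \tag{2}$$

This proves the bound on $\beta$ for stage 1. For later stages it holds by definition. Every stage starts before $\tau(\varepsilon_m)$, so $\delta>\varepsilon_m$.

Now let $\varepsilon'$ be the power of two in $[\sqrt\ell\,\varepsilon_m,2\sqrt\ell\,\varepsilon_m)$. Lemma 1(a) gives $\tau(\varepsilon')\le t_{j_1}$. If $\varepsilon'\le\varepsilon_{m_0}$, then $\delta\le\varepsilon'$ in every stage $\rho\ge2$. Otherwise $\delta\le1\lesssim\varepsilon'$.

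**Third step: part (b).** The set of finished scales grows with time, so $\delta\le\bar\delta$. For a stage $\rho\ge2$, the other inequality follows from (c).

By Lemma 1(b), a scale of accuracy $\delta$ finishes no earlier than $K/(e\delta^2)$. In particular, none is finished when full survey 1 starts. Full survey $k\ge2$ starts before $2b_{k-1}$, so

$$b_{k-1}\ge K/(2e\delta^2). \tag{3}$$

This also holds when $\delta=1$, and it proves (b).

**Fourth step: the surveys fit.** In this step the implied constants do not depend on $\gamma$ or $m_0$. By induction, $1\le V_i\le1/\delta$. For large $m_0$, (c) and (3) give $\beta\delta^{3/2}\ge1$ in every survey. So rounding at most doubles a block, and participant $i$ is pulled at most

$$4\beta a_i^{-2}V_i^{-3/2} \tag{4}$$

times. Since $\sum_ia_i^{-2}\le2K$, a full survey needs at most a fraction $16\gamma$ of its window. The windows of full surveys are disjoint.

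Consider stage $\rho+1$ of scale $m$. Here $1\le u_\rho<\ell/16$, so $e^{8u_\rho}\le\sqrt K$. A class of size $n$ contributes at most $ne^{-8u_\rho}+1$ arms. Also $V_i\ge\bar V_i^{3/4}$, and the class labels are powers of two with $a\ge K^{-1/4}$ and $\bar V\ge1$. Therefore

$$\sum_{i\text{ kept}}a_i^{-2}V_i^{-3/2}\le2Ke^{-8u_\rho}+\sum_{(a,\bar V)}a^{-2}\bar V^{-9/8}\lesssim Ke^{-8u_\rho}.$$

For $j_\rho<j\le j_{\rho+1}$ we have $1\le s_{j-1}<2u_\rho$. Over these batches $s$ increases by at least $u_{\rho+1}/2$. So (1) gives

$$t_{j_{\rho+1}}-t_{j_\rho}\ge\frac{Ku_{\rho+1}}{2\varepsilon_m^2}\,e^{-2u_\rho}. \tag{5}$$

The window has at least half this length. Since $4^\rho\lesssim e^{u_\rho}$, the stage needs at most a fraction $O(\gamma e^{-5u_\rho})$ of it.

Spread each of these deterministic requirements evenly over its window. In batch $j$, the stages $\rho\ge2$ of all scales then take a fraction

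$$\lesssim\gamma\sum_{m:\ s_{j-1}(\varepsilon_m)\ge1}e^{-s_{j-1}(\varepsilon_m)}\lesssim\gamma,$$

by Lemma 1(a). For small $\gamma$ no batch is overloaded. The requirements may be rounded down to integers, and integrality of bipartite flows then gives an integer reservation. ∎

## Appendix C. Accuracy of the champions

In each survey write $X_i=\mu_i+\sigma_iZ_i$ and $X_i'=\mu_i+\sigma_iZ_i'$, where

$$\sigma_i\le\beta^{-1/2}a_iV_i^{3/4}.$$

We may take the $Z_i$ and $Z_i'$ to be independent standard normals, defined for all arms and surveys. Those of a given survey are independent of its participants and handicaps. Let $\|\cdot\|$ denote the $L^{10}$ norm conditional on $\pi$. Define the penalized gaps

$$c_{m,i}=\Delta_i+\varepsilon_ma_i,\qquad c_m^*=\min_ic_{m,i}\le\varepsilon_m .$$

**Lemma 9.** *For every scale $m$, $\|(\mu_*-L_m)_+\|\lesssim c_m^*$.*

**First step: overestimation.** Let $F_m=\max_i(X_i-\mu_i-w_i)_+$, over the participants of the last stage. In that stage $\beta\gtrsim\ell/\varepsilon_m^2$. Choose $C_1$ so that $w_i\ge10\sqrt\ell\,V_i^{1/4}\sigma_i$. Given the participants and handicaps, the Gaussian tail bound yields

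$$\mathbb E(X_i-\mu_i-w_i)_+^{10}\lesssim(\varepsilon_mV_i)^{10}e^{-25\ell\sqrt{V_i}}\lesssim\varepsilon_m^{10}/K,$$

and $\mathbb P(X_i-\mu_i>w_i)\le e^{-50\ell}$. Summing over arms,

$$\|F_m\|\lesssim\varepsilon_m,\qquad \mathbb P(F_m>0\mid\pi)\le K^{-2}. \tag{6}$$

Since $L_m\le\mu_{I_m}-w_{I_m}+F_m$ and $w_i\ge\varepsilon_ma_i$,

$$L_m-\mu_*\le F_m,\qquad c_{m,I_m}\le(\mu_*-L_m)_++F_m. \tag{7}$$

**Second step: handicaps in the full surveys.** Lemma 8(b) gives $\bar\sigma_i\lesssim\delta\bar V_i^{3/4}$. Also,

$$L-\bar X_i'=(L-\mu_*)+\Delta_i-\bar\sigma_i\bar Z_i'. \tag{8}$$

By (7), in any survey with a predecessor,

$$V_i\lesssim\Delta_i/\delta+F/\delta+\bar V_i^{3/4}(1+|\bar Z_i'|). \tag{9}$$

Here $F=F_{m'}$ for the scale $m'$ used in step 2 of the algorithm, and $F=0$ if there is none. By (6), $\|F\|\lesssim\delta$.

Along the full surveys, then, $\|V_i\|\le C(1+\Delta_i/\delta+\|\bar V_i\|^{3/4})$ for a universal $C$. Choose $C'\ge1$ with $C(1+C'^{3/4})\le C'$. Since $\delta$ is nonincreasing, induction gives

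$$\|V_i\|\le C'(1+\Delta_i/\delta). \tag{10}$$

**Third step: the loss in one elimination.** Fix a class of size $n$ in stage $\rho$ of scale $m$, and a member $i$. All members have the same standard deviation $\sigma$. Let $i'$ be the kept member with the largest true mean, with ties broken by index. Let $Y$ be the $\lceil ne^{-8u_\rho}\rceil$-th largest of the $Z$'s in the class.

Some kept arm has noise at most $Y$. If $i$ is not kept, that arm's average is at least $X_i$. In either case,

$$\Delta_{i'}\le\Delta_i+\sigma(|Z_i|+Y_+).$$

Markov's inequality, applied to the number of $Z$'s that are at least $y$, gives $\mathbb P(Y\ge y)\le e^{8u_\rho-y^2/2}$ for $y\ge0$. So the conditional $L^{10}$ norm of $|Z_i|+Y_+$ is $O(\sqrt{u_\rho})$. By Lemma 8(c),

$$\sigma\sqrt{u_\rho}\lesssim2^{-\rho}\varepsilon_ma_iV_i^{3/4}.$$

**Fourth step: following one arm through the tournament.** Let $i_1$ attain $c_m^*$, and let $i_{\rho+1}=(i_\rho)'$ as in the third step. All these arms have the same weight $a$. Let $V^{(\rho)}$ be the handicap of $i_\rho$ in stage $\rho$, and put

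$$\lambda=\varepsilon_ma/c_m^*\le1,\qquad d_\rho=\|\Delta_{i_\rho}\|/c_m^*,\qquad v_\rho=\lambda\|V^{(\rho)}\|.$$

We have $d_1\le1$. By (10) and $\delta>\varepsilon_m$, we have $v_1\lesssim1$. Note that $\lambda\|V^{(\rho)}\|^{3/4}\le v_\rho^{3/4}$.

In stage $\rho$, arm $i_{\rho+1}$ has handicap $V^{(\rho)}$. It is selected without using the variables $Z'$ of that stage, so its $Z'$ is a standard normal independent of $V^{(\rho)}$. The third step and (9) therefore give

$$d_{\rho+1}\le d_\rho+C2^{-\rho}v_\rho^{3/4},\qquad v_{\rho+1}\le C\big(d_{\rho+1}+1+v_\rho^{3/4}\big)$$

for a universal $C$. The maximum $v=\max_\rho v_\rho$ is finite, since handicaps are at most $1/\varepsilon_m$. The two inequalities give $v\lesssim1+v^{3/4}$. Hence all $v_\rho$ and $d_\rho$ are $O(1)$.

In the last stage $\rho$,

$$(\mu_*-L_m)_+\lesssim\Delta_{i_\rho}+\varepsilon_ma\,V^{(\rho)}(1+|Z_{i_\rho}|).$$

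Taking norms proves the lemma. ∎

Lemma 9, (6) and (7) give $\mathbb E[\Delta_{I_m}]\lesssim\varepsilon_m$ at each scale. The next lemma shows that even the sum of the ratios is bounded.

**Lemma 10.** $\sum_m\mathbb E[\Delta_{I_m}]/\varepsilon_m\lesssim1$.

**First step: the event $F_m>0$.** By (6), (7), Lemma 9 and Markov's inequality, for $\Delta_i>0$,

$$\mathbb P(I_m=i,\ F_m>0)\lesssim\min\{K^{-2},(\varepsilon_m/\Delta_i)^{10}\}\le K^{-1}\min\{1,(\varepsilon_m/\Delta_i)^5\}.$$

Multiplying by $\Delta_i/\varepsilon_m$ and summing over $m$ and $i$ gives $O(1)$.

**Second step: the event $F_m=0$.** Let

$$\Psi_m=\max_i\Delta_i\,(c_m^*/c_{m,i})^{10},$$

which depends only on $\pi$. When $F_m=0$, (7) gives $\Delta_{I_m}\le\Psi_m\big((\mu_*-L_m)_+/c_m^*\big)^{10}$. By Lemma 9, it suffices to show that $\mathbb E\sum_m\Psi_m/\varepsilon_m\lesssim1$.

For $h\ge0$ define

$$\nu_h=\#\{i:\Delta_i\le2^{-h}\}\ge1,\qquad W_h=\min\{a_i:\Delta_i\le2^{-h}\}.$$

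Let $h=h(m)$ be the least $h$ with $2^{-h}\le\varepsilon_mW_h$. It is at least 1, and minimality gives

$$c_m^*\le2^{-(h-1)}+\varepsilon_mW_{h-1}\le4\cdot2^{-h}.$$

Consequently,

$$\frac{c_m^*}{c_{m,i}}\le4\min\Big\{1,\frac{2^{-h}}{\Delta_i},\frac{W_h}{a_i}\Big\},\qquad \sum_{m:\,h(m)=h}\frac1{\varepsilon_m}\le2^{h+1}W_h .$$

Let $G_k=\{i:2^{-k-1}<\Delta_i\le2^{-k}\}$. In $\Psi_m$, bound two of the ten factors using $\min\{1,2^{-h}/\Delta_i\}$ and the other eight using $\min\{1,W_h/a_i\}$. With empty maxima equal to zero,

$$\sum_m\frac{\Psi_m}{\varepsilon_m}\lesssim\sum_{h,k\ge0}2^{-|h-k|}\,W_h\max_{i\in G_k}\min\{1,W_h/a_i\}^8. \tag{11}$$

**Third step: averaging over the permutation.** Put $x_i=\pi_i/K$, and let $Q_h$ be the least $x_{i'}$ over arms with $\Delta_{i'}\le2^{-h}$. Given $x_i$, at least $\nu_h-1$ of these arms are placed uniformly in the remaining positions. So for $y\in[0,1]$,

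$$\mathbb P(Q_h>y\mid x_i)\le e^{-(\nu_h-1)(y-2/K)}\le e^{3-\nu_hy}.$$

Thus $\mathbb E[Q_h^r\mid x_i]\lesssim\nu_h^{-r}$ for $r\in\{1/4,9/4\}$. Since $W_h\le2Q_h^{1/4}$ and $a_i\ge x_i^{1/4}$, we get $\mathbb E W_h\lesssim\nu_h^{-1/4}$ and

$$\mathbb E\big[W_h\min\{1,W_h/a_i\}^8\big]\lesssim\nu_h^{-1/4}\,\mathbb E\min\{1,(\nu_hx_i)^{-2}\}\lesssim\nu_h^{-5/4}.$$

Because $|G_k|=\nu_k-\nu_{k+1}$, the expectation of (11) is

$$\lesssim\sum_{h,k\ge0}2^{-|h-k|}\,\nu_h^{-1/4}\min\Big\{1,\frac{\nu_k-\nu_{k+1}}{\nu_h}\Big\}.$$

Fix $z=k-h$, and consider the interval of $h$ on which $2^r\le\nu_h<2^{r+1}$. For the terms with both $k$ and $k+1$ in this interval, the differences telescope and the minima add up to at most 1. There are at most $|z|+1$ other terms. The total is therefore

$$\lesssim\sum_{z\in\mathbb Z}\sum_{r\ge0}2^{-|z|}\,2^{-r/4}(|z|+2)\lesssim1. \qquad∎$$

## Appendix D. Regret bound for the soft tournament algorithm

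**First step: the champions.** No scale is finished during the first $\tau(\varepsilon_{m_0})\lesssim\Phi$ rounds, and each of them costs at most 1. Champion $I_m$ is played only up to time $\tau(\varepsilon_{m+1})\le2\Phi/\varepsilon_m$. By Lemma 10, all rounds outside surveys cost $O(\Phi)$ in expectation.

**Second step: a bad arm has a large handicap.** In every survey, each participant satisfies

$$\Delta_i\lesssim\delta V_i\,\Xi_i,\qquad\text{where }\ \Xi_i=1+(\mu_*-L)_+/\delta+|\bar Z_i'|. \tag{12}$$

If no scale is finished, we take $\Xi_i=1$ and (12) is trivial. If $L-\bar X_i'>1$, it holds because $\delta V_i\ge1$. Otherwise it follows from (8), since $L-\bar X_i'\le\delta V_i$ and $\bar\sigma_i\lesssim\delta\bar V_i^{3/4}\le\delta V_i$.

By Lemma 9, $\|\Xi_i\|\lesssim1$ and $\mathbb E\max_i\Xi_i\lesssim\sqrt\ell$.

**Third step: the full surveys.** Put $y_i=\Delta_i/\Phi$, and omit optimal arms from the sums. Use (4), (12), Lemma 8(a) and $\mathbb E a_i^{-2}\le2$. Full survey $k$ costs

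$$\lesssim\frac{b_k}K\sum_i\Delta_i\min\{1,(b_ky_i)^{-3/2}\}=\frac\Phi K\sum_i\min\{b_ky_i,(b_ky_i)^{-1/2}\}.$$

As $b_{k+1}\ge2b_k$, the sum over $k$ is $O(\Phi)$.

**Fourth step: later stages, small classes.** Consider stage $\rho+1$ of scale $m$. Write $u=u_\rho$, $k=k(m)$ and $t=t_{j_{\rho+1}}$. By (12), $\Delta_i/V_i\lesssim\min\{\Delta_i,\delta\}\,\Xi_i$. Also $V_i^{-1/2}\le\bar V_i^{-3/8}$. So by (4) the stage costs

$$\lesssim\beta\ \mathbb E\sum_{i\text{ kept}}g_i\,\Xi_i,\qquad g_i=a_i^{-2}\,\bar V_i^{-3/8}\min\{\Delta_i,\delta\}. \tag{13}$$

Call a class *small* if it has fewer than $e^{8u}$ members. One arm is kept from each small class. Summing over the labels $(a,\bar V)$, these arms contribute $O(\beta\delta\sqrt{K\ell})$ to (13).

We have $\beta\lesssim\ell^3/\varepsilon_m^2$ and $\delta\lesssim\sqrt\ell\,\varepsilon_m$, and there are $O(\ell)$ stages. So small classes cost $O(\ell^5\sqrt K/\varepsilon_m)=O(K/\varepsilon_m)$ at scale $m$.

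By Lemma 1(b), every scale has $\varepsilon_m^2\ge K/(eT)$. In particular, $T\ge K$ if any scale exists. The sum over scales is thus $O(\sqrt{KT})$, which is $O(\Phi)$ by Lemma 1(c).

**Fifth step: later stages, large classes.** Within a class, an arm with a larger mean is at least as likely to be kept. To see this, exchange the noises of two arms: if the worse one was kept before the exchange, the better one is kept after it.

Within a class, $g_i$ is a nondecreasing function of $\Delta_i$. At most a fraction $2e^{-8u}$ of a large class is kept. Let $S$ be the set of participants of stage $\rho$, and let $S'$ be the arms kept from large classes. Chebyshev's sum inequality gives

$$\mathbb E\sum_{i\in S'}g_i\le2e^{-8u}\,\mathbb E\sum_{i\in S}g_i .$$

By the Cauchy–Schwarz inequality and $\Xi_i\ge1$,

$$\mathbb E\sum_{i\in S'}g_i\Xi_i\lesssim e^{-4u}\,\mathbb E\sum_{i\in S}g_i\Xi_i^2 .$$

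Lemma 8(a,b) gives $\delta\lesssim\Phi/t$ and $\bar\delta\lesssim\Phi/b_k$. Applying (12) to stage $\rho$,

$$\bar V_i^{-3/8}\lesssim\min\{1,(b_ky_i)^{-3/8}\}\ \bar\Xi_i^{3/8}.$$

Hölder's inequality gives $\mathbb E[\Xi_i^2\bar\Xi_i^{3/8}\mid\pi]\lesssim1$, and (5) gives $\beta Ke^{-4u}\lesssim e^{-u}t$. So the contribution of large classes to (13) is

$$\lesssim e^{-u}\,\frac\Phi K\sum_i\min\{1,ty_i\}\min\{1,(b_ky_i)^{-3/8}\}. \tag{14}$$

**Sixth step: summing over stages and scales.** Let $r=\lceil\log_2(11u)\rceil$. By Lemma 1(a) and (2), the grid point preceding $t$ is less than

$$2uK/\varepsilon_m^2\le11u\,b_k\le b_{k+r}.$$

Hence $t\le b_{k+r}$.

Only $O(r^2)$ pairs $(m,\rho)$ produce a given pair $(k,r)$. Indeed, $\rho\le r$, and $1/(2e)\le b_k\varepsilon_m^2/K\le u_1\le2^r$ leaves $O(r)$ values of $m$. Each such pair has $e^{-u}\le\exp(-2^r/22)$.

Finally, for any $y>0$,

$$\sum_{k:\,b_k<\infty}\min\{1,b_{k+r}y\}\min\{1,(b_ky)^{-3/8}\}\lesssim r .$$

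This is because the terms with $b_{k+r}y<1$, and those with $b_ky>1$, are dominated by geometric series, and at most $r+1$ terms remain. The sum of (14) over all stages and scales is therefore

$$\lesssim\Phi\sum_{r\ge1}r^3\exp(-2^r/22)\lesssim\Phi .$$

Together with the first, third and fourth steps, this proves Theorem 4. ∎

## Appendix E. Proofs of the corollaries

**Proof of Corollary 5.** Let $r=(T/(K\ell))^\alpha$ and $z_j=r^{2-2^{1-j}}$. Then $z_0=1$, $z_{j+1}=r\sqrt{z_j}$ and $K\ell z_M=T$. The assumption on $T$ gives $z_j\ge\ell z_{j-1}$ for $1\le j\le M$. The claimed rate is $K\ell r$.

*Upper bound.* Take $t_j=\lceil K\ell z_j\rceil$ for $j\ge1$, merging repeated points. If $j\ge1$ and $\tau(\varepsilon)>t_j$, Lemma 1(a) gives $\varepsilon\le z_j^{-1/2}$. For $j=0$ this inequality is trivial. So $\Phi\le\max_j t_{j+1}z_j^{-1/2}\le2K\ell r$, and Theorem 4 applies.

*Lower bound.* Consider any adaptive policy, setting $t_j=T$ after its last batch. Let $x_j=64^{M-j}K\ell z_j$. Since $t_M=x_M$, there is a first index $j\in\{0,\dots,M-1\}$ with $t_{j+1}\ge x_{j+1}$. Some value $j$ of this index has $\mathbb P_0$-probability at least $2^{-(M-j)}$. Take

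$$\varepsilon^2=\big(256\cdot64^{M-j}z_j\big)^{-1}.$$

On this event, if $j\ge1$, then $t_{j-1}\varepsilon^2/K\le1/4$ and $t_j\varepsilon^2/K\le\ell/256$. Lemma 1(b) gives $s_{j-1}<1$, and then $s_j<\ell$. So $\tau(\varepsilon)\ge x_{j+1}$, which also holds if $j=0$. By Theorem 3, the worst-case regret is

$$\gtrsim8^{-(M-j)}\varepsilon\,x_{j+1}=K\ell r/1024. \qquad∎$$

The remaining proofs use the following consequence of (1). Let $f(\sigma)=\sigma+e^{\sigma/2}$, so that $f(\sigma)\ge2\sigma$ and $f(f(\sigma))\ge e^\sigma$.

> $(\ast)$ If $s\ge\sigma$ at a grid point, then $s\ge f(\sigma)$ after further batches of total size at least $Ke^{-\sigma/2}/\varepsilon^2$.

**Proof of Corollary 6.** We build the grid from segments and truncate it at $T$. Start with $y_1=\sqrt{KT}$.

- If $y_j\le T/(4\ell)$, segment $j$ is one batch of size $\lceil y_j\rceil$, and $y_{j+1}=\sqrt{Ty_j/\ell}$.
- Otherwise, segment $j$ has batches of sizes $\lceil2^{-r}y_j\rceil$ for $r=0,\dots,2\log^*K$, and $y_{j+1}=2\sqrt{Ty_j}$.

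The $y_j$ are at least $K$ and at least double until $T$ is reached. So segment $j$ ends at time $O(y_j)$.

After a segment of the first kind, $s(\varepsilon)\ge\ell$ for all $\varepsilon^2\ge K\ell/y_j$. After one of the second kind, this holds for all $\varepsilon^2\ge4K/y_j$: its first batch gives $s\ge4$, and $(\ast)$ applies to each later batch. Thus, if $\tau(\varepsilon)$ falls in segment $j+1$, then $\varepsilon\tau(\varepsilon)\lesssim\varepsilon y_{j+1}\lesssim\sqrt{KT}$. The same bound holds in segment 1 because $\varepsilon\le1$. So $\Phi\lesssim\sqrt{KT}$.

Each segment of the first kind replaces $T/(\ell y_j)$ by its square root, so there are at most $\log_2\log_2T+1$ of them. Afterwards $T/y_j\le4\ell$, and each segment reduces this ratio to at most half its square root. So there are $O(\ln\ln(4\ell))$ segments of the second kind. ∎

**Proof of Corollary 7.** *Upper bound.* After at most $d+K/\varepsilon^2$ rounds, unless the game has ended, $s\ge\max\{1,d\varepsilon^2/K\}$. Apply $(\ast)$ repeatedly. Each application takes at most $d+Ke^{-\sigma/2}/\varepsilon^2$ rounds and at least doubles $\sigma$. After $\lceil2\log_2(1/\varepsilon)\rceil$ applications, $s\ge\max\{1,d/K\}$. After $2(H-1)$ more, $s\ge\ell$. Hence

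$$\tau(\varepsilon)\lesssim K/\varepsilon^2+d\big(H+\ln(1/\varepsilon)\big).$$

Together with $\tau\le T$, this gives $\Phi\lesssim\min\{T,\sqrt{KT}+dH\}$.

*Lower bound.* Take $\varepsilon=1$ and $x=\max\{1,d/K\}$, so that $s_1\le x$. If $s_j\le\sigma$ and $\sigma\ge x$, then $s_{j+1}\le\sigma+\sigma e^\sigma\le\exp^{(2)}(\sigma)$. So at least $H/2$ batches are needed to reach $\ell$, and $\tau(1)\ge\min\{T,dH/2\}$. Lemma 1(c) supplies the other term, and Theorem 2 gives the formula.

*Delays.* A policy for delay $d$ is also a policy for batches of size $d$, so the lower bound carries over. For the upper bound, run two copies of Algorithm 1 on alternate blocks of $d$ rounds. Each copy receives all the rewards of a block before its next block begins. ∎
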